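# On the order of positional symmetry needed for string stability of nonlinear platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of identical smooth nonlinear agents with stable internal dynamics of any order, a constant-spacing policy, and bidirectional control based on relative measurements. Positional asymmetry is measured by the acceleration $f(e)$ of a platoon whose spacing errors all equal $e$. We show that $\ell^p$ string stability with respect to initial errors requires $f(e)=O(|e|^{p+1})$, and that for $p=\infty$ it requires $f$ to vanish near zero. For $p=2$ we find the exact condition, assuming that the linearization is strictly locally string stable, with symmetric positional coupling and with velocity coupling biased towards the predecessor. The platoon is then string stable if and only if either $f(e)=O(e^5)$, or $f(e)=O(e^4)$ and both wave speeds have a nonzero derivative with respect to the spacing. In particular, string stability is not decided by the linearization.

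## I. Introduction

A platoon can be asymptotically stable at every length and still tolerate smaller and smaller errors as it grows. Swaroop and Hedrick [2] formalized string stability to exclude this behaviour. Their definition is Lyapunov stability of a nonlinear string, uniform in the number of agents.

For linear agents with two integrators and constant spacing, a clear design rule has emerged: the positional coupling should be symmetric, and the velocity coupling should favour the predecessor. The rule was supported by numerical results in [3] and by a conjectural wave analysis in [4]. Martinec, Herman and Šebek [1] used wave transfer functions to prove that equal front and rear DC gains are necessary for local string stability of linear agents of any order. Herman, Knorn and Ahlén [5] proved that the rule gives linear disturbance scaling for double integrators. They also conjectured similar behaviour for more realistic vehicle models.

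Less is known for nonlinear agents. Symmetric nonlinear couplings were studied in [6], and sufficient conditions for nonlinear bidirectional strings are given in [7], [8]. The impossibility theorem of [9] covers nonlinear discrete-time controllers, but it concerns disturbances that act over time, not initial errors. To our knowledge, no exact nonlinear counterpart of the symmetry rule is available. Yet [1] asks how far the rule extends to more complex agents, and a front and a rear sensor with equal slopes need not have equal characteristics. Is it enough to match the DC gains? If not, how many derivatives must be matched?

Let $f(e)$ be the steady acceleration of an agent whose front and rear spacing errors both equal $e$. The condition of [1] reads $f'(0)=0$. Theorem 1 shows that $\ell^p$ string stability requires $f(e)=O(|e|^{p+1})$. Theorem 2, the main result, settles the case $p=2$ for agents whose linearization follows the design rule and passes the test of [1] strictly. The first three derivatives of $f$ must vanish. The fourth must vanish too, unless both wave speeds vary with the spacing to first order. Nothing else is needed.

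A heuristic explains these orders. Suppose $f(e)\sim e^m$, and consider a pulse of height $a$ that covers $L$ agents. A small $\ell^2$ norm means $L\ll a^{-2}$. The asymmetry doubles the pulse in time $a^{1-m}$. Damping flattens it in time $L^2\ll a^{-4}$, which suffices when $m\ge5$. If the wave speed depends on the spacing, the pulse also steepens into a dissipating front in time $L/a\ll a^{-3}$, which suffices when $m\ge4$.

Such thresholds are known for scalar parabolic equations [10], [11], where convection can shift them [12]. Our tools come from the theory of conservation laws. We use a compensating cross term [13], interaction functionals [14], [15], and the relative entropy method [16], [17]. The gain of integrability in Lemma 5 is related to the estimates for the Burgers equation in [18]. The work here is to make these tools apply to two coupled waves on a lattice, with internal states and reflecting ends, uniformly in the length.

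## II. Mathematical preliminaries

The leader, $n=0$, moves with constant velocity. Agent $n\in\{1,\dots,N\}$ has spacing error $e_n$, velocity $v_n$ relative to the leader, and an internal state $\xi_n$ of any finite dimension, possibly zero. The model is
$$
\begin{aligned}
\dot e_n&=v_{n-1}-v_n,\\
\dot v_n&=F(\xi_n,e_n,e_{n+1},\dot e_n,\dot e_{n+1}),\\
\dot \xi_n&=E(\xi_n,e_n,e_{n+1},\dot e_n,\dot e_{n+1}).
\end{aligned}\tag{1}
$$
We set $v_0=0$. The last agent has no rear measurement, so $e_{N+1}=\dot e_{N+1}=0$. Throughout, $F$ and $E$ are smooth near the origin and vanish there, and $\partial_\xi E(0)$ is Hurwitz.

Let $\xi^*(e)$ be the local solution of $E(\xi^*,e,e,0,0)=0$. We put $\zeta_n=\xi_n-\xi^*(e_n)$ and use the state $X_n=(e_n,v_n,\zeta_n)$. Using $\xi_n$ instead of $\zeta_n$ would not change Definition 2.

**Definition 1.** The *positional asymmetry* is the function $f(e)=F(\xi^*(e),e,e,0,0)$.

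**Definition 2.** The platoon is *$\ell^p$ string stable* if there is an $N_0$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all $N\ge N_0$, every solution with $\|X(0)\|_p\le\delta$ exists and satisfies $\|X(t)\|_p\le\varepsilon$ for all $t\ge0$.

Let $F_\xi,F_1,\dots,F_4$ be the partial derivatives of $F$ at $(\xi^*(e),e,e,0,0)$, and likewise for $E$. The linearization at this point is $sv_n=K_{\rm f}e_n-K_{\rm r}e_{n+1}$, where
$$
\begin{aligned}
K_{\rm f}(s;e)&=F_1+sF_3+F_\xi(sI-E_\xi)^{-1}(E_1+sE_3),\\
K_{\rm r}(s;e)&=-F_2-sF_4-F_\xi(sI-E_\xi)^{-1}(E_2+sE_4).
\end{aligned}
$$
For $e=0$, the open loops of [1] are $M_{\rm f}=K_{\rm f}/s^2$ and $M_{\rm r}=K_{\rm r}/s^2$. Note that $f'(e)=K_{\rm f}(0;e)-K_{\rm r}(0;e)$. Define
$$
k(e)=K_{\rm r}(0;e),\qquad b(e)=\partial_s(K_{\rm f}-K_{\rm r})(0;e).
$$

**Assumption 1.** The linearization at $e=0$ has the following properties.

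(a) The positional coupling is symmetric and restoring: $f'(0)=0$ and $k(0)>0$.

(b) The velocity coupling is biased towards the predecessor: $b(0)>0$.

(c) For $\operatorname{Re}s\ge0$, $s\ne0$, there is a factorization
$$
K_{\rm r}\lambda^2-(s^2+K_{\rm f}+K_{\rm r})\lambda+K_{\rm f}=\Lambda\,(\lambda-G_+)(G_-\lambda-1)\tag{2}
$$
with $|G_\pm(s)|<1$. Moreover, for some $C>0$, $|G_\pm(\jmath\omega)|\le1-\omega^2/C$ for small real $\omega$.

The functions $G_\pm$ are the asymmetric wave transfer functions of [1]. Thus (c) is a strict form of local string stability.

**Definition 3.** The *wave speeds* $c_+(e)>0>c_-(e)$ are the roots of $c^2-b(e)c-k(e)=0$. We write
$$
c_\pm=c_\pm(0),\qquad c_0=c_+-c_-,\qquad \gamma_\pm=c_\pm'(0)=\pm\frac{k'(0)+c_\pm b'(0)}{c_0}.
$$

An unmarked norm is the $\ell^2$ norm, and $\Delta a_n=a_{n+1}-a_n$. Constants denoted by $C$, or implied by $O(\cdot)$, $\lesssim$ and $\asymp$, never depend on $N$. We measure local deformation by
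$$
g_n=(\Delta e_n,\dot e_n,\dot e_{n+1},\zeta_n),\quad 1\le n\le N,\qquad D=\|g\|^2+e_1^2+v_N^2 .
$$
The sequence $g=g[X]$ is linear in $X$. Clearly $\|\Delta X\|\lesssim\|g\|$ and $|X_1|^2+|X_N|^2\lesssim D$. Every finite sequence satisfies $\|a\|_\infty^2\le|a_1|^2+2\|a\|\|\Delta a\|$. Therefore
$$
\|a\|_6^6\lesssim\|a\|^4\big(|a_1|^2+\|\Delta a\|^2\big),\qquad\text{and so}\qquad \|X\|_6^6\lesssim\|X\|^4D.\tag{3}
$$

## III. Wave description of the nonlinear platoon

Assumption 1 is in force throughout this section, and $\varepsilon=\|X\|$ is small.

### A. Introduction of the nonlinear waves

Let $\beta(e)=\int_0^eb$, $P(e)=\int_0^ek$ and $\Theta(e)=F_\xi E_\xi^{-1}$. Define
$$
u_n=v_n-\Theta(e_n)\zeta_n-\beta(e_n),\qquad w_n=\frac{u_n+c_+e_n}{c_0},\qquad z_n=-\frac{u_n+c_-e_n}{c_0}.
$$
Then $e_n=w_n+z_n$, where $w$ is the forward wave and $z$ the backward wave. Put $y_n=(w_n,z_n)$ and $\mathbf r=(1,-1)/c_0$. The map $X_n\mapsto(y_n,\zeta_n)$ is a smooth local change of coordinates.

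**Lemma 1.** *For $1\le n\le N$,*
$$
\dot y_n=\mathcal F_{n-1}-\mathcal F_n+\big(f(e_n)+O(|g_n|^2)\big)\mathbf r. \tag{4}
$$
*There are constant matrices $\Gamma_1,\Gamma_2$ such that*
$$
\begin{aligned}
\mathcal F_n&=\Phi(y_n)+\Gamma_1g_n+O(\varepsilon|g_n|),\\
\mathcal F_{n-1}&=\Phi(y_n)+\Gamma_2g_n+O(\varepsilon|g_n|).
\end{aligned}\tag{5}
$$
*Here $\Phi(y)=\big(c_+w+\varphi_+(w+z),\ c_-z+\varphi_-(w+z)\big)$, and $\varphi_\pm(e)=\gamma_\pm e^2/2+O(e^3)$ are smooth.*

*Proof.* Taylor expansion, with coefficients evaluated at $e=e_n$, gives
$$
\begin{aligned}
\dot v_n&=f(e_n)+F_\xi\zeta_n+F_2\Delta e_n+F_3\dot e_n+F_4\dot e_{n+1}+O(|g_n|^2),\\
\dot\zeta_n&=E_\xi\zeta_n+E_2\Delta e_n+\big(E_3+E_\xi^{-1}(E_1+E_2)\big)\dot e_n+E_4\dot e_{n+1}+O(|g_n|^2).
\end{aligned}\tag{6}
$$
By the definitions,
$$
k=\Theta E_2-F_2,\qquad b=F_3+F_4-\Theta\big(E_3+E_4+E_\xi^{-1}(E_1+E_2)\big).
$$
With $\tilde b=\Theta E_4-F_4$, we obtain
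$$
\dot u_n=f(e_n)-k(e_n)\Delta e_n-\tilde b(e_n)(\dot e_{n+1}-\dot e_n)+O(|g_n|^2).\tag{7}
$$
In the coordinates $(e,u)$, equations (4) and (5) therefore hold with
$$
\mathcal F_n=\big(v_n,\ P(e_{n+1})+\tilde b(e_{n+1})\dot e_{n+1}\big),\qquad \Phi=\big(u+\beta(e),\ P(e)\big).
$$
The linear change to $(w,z)$ gives the stated form. ∎

The flux $\Phi$ has the explicit entropy
$$
\eta(y)=\tfrac12|y|^2+c_0^{-1}\int_0^{w+z}(\varphi_+-\varphi_-)=\tfrac12|y|^2+O(|y|^3).
$$
Direct calculation shows that
$$
\eta''\Phi'\ \text{is symmetric},\qquad \nabla\eta(y)\cdot\mathbf r=y\cdot\mathbf r,\qquad \eta''\mathbf r=\mathbf r.\tag{8}
$$
By the symmetry, there is a function $q=\frac12(c_+w^2+c_-z^2)+O(|y|^3)$ with $\nabla q=\Phi'^{\top}\nabla\eta$. Then $\psi=\nabla\eta\cdot\Phi-q$ satisfies $d\psi=\Phi\cdot d(\nabla\eta)$. The trapezoid rule gives
$$
\big(\nabla\eta(y')-\nabla\eta(y)\big)\cdot\frac{\Phi(y)+\Phi(y')}2=\psi(y')-\psi(y)+O(|y'-y|^3).\tag{9}
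$$

### B. Properties of the linearized platoon

Let $\dot X=\mathcal AX$ be the linearization of (1) at the origin.

**Lemma 2.** *For all sufficiently large $N$, the matrix $\mathcal A$ is Hurwitz, and the following hold.*

*(i) $\|\mathcal AX\|\asymp\|g\|$ and $\|\Delta g\|\lesssim\|\mathcal A^2X\|$.*

*(ii) $\|\mathcal AX\|^2\lesssim\|X\|\,\|\mathcal A^2X\|$.*

*(iii) There is a symmetric $\Pi\ge0$ with $\|\Pi\|\lesssim1$ and $\mathcal A^\top\Pi+\Pi\mathcal A=-(\mathcal A^2)^\top\mathcal A^2$.*

*Proof.* Since $f'(0)=0$, (6) shows that $(\mathcal AX)_n$ is a linear function of $g_n$. Conversely, $\dot e_n$ and $\dot e_{n+1}$ are entries of $\mathcal AX$. The linear part of (7) then determines $\Delta e_n$, and that of (6) determines $\zeta_n$. Thus $g_n$ is a fixed linear function of $(\mathcal AX)_n$ and $\dot e_{n+1}$. Taking differences gives $\|\Delta g\|\lesssim\|g[\mathcal AX]\|\lesssim\|\mathcal A^2X\|$. This proves (i). Since $g=0$ forces $X=0$, the matrix $\mathcal A$ is invertible.

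Let $S=2\sup_N\|\mathcal A\|$. For $|s|\ge S$ we have $\|(sI-\mathcal A)^{-1}\|\le2/|s|$. We claim that
$$
\|(sI-\mathcal A)^{-1}\|\lesssim\frac1{\operatorname{Re}s+|s|^2},\qquad \operatorname{Re}s\ge0,\quad0<|s|\le S.\tag{10}
$$
With $\lambda=1-s\tau$, the roots of (2) solve
$$
K_{\rm r}\tau^2+\Big(\frac{K_{\rm f}-K_{\rm r}}s+s\Big)\tau=1.
$$
At $s=0$ this equation has the simple roots $1/c_\pm$. Hence $G_\pm$ are analytic near zero, with $G_\pm=1-s/|c_\pm|+O(s^2)$. This expansion, Assumption 1(c) and compactness give
$$
\mu:=1-\max|G_\pm|\gtrsim\operatorname{Re}s+|s|^2
$$
on the half-disc in (10). The functions $\tau_\pm=(1-G_\pm)/s$ and $(1-G_+G_-)/s$ are bounded there, and bounded away from zero. By (2), $K_{\rm f}=\Lambda G_+$, $K_{\rm r}=\Lambda G_-$ and $\Lambda\tau_+\tau_-=1$.

Suppose $(sI-\mathcal A)X=U$. Eliminating the stable internal states gives
$$
se_n=v_{n-1}-v_n,\qquad sv_n=K_{\rm f}e_n-K_{\rm r}e_{n+1},
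$$
up to forcing terms of norm $O(\|U\|)$. It also gives $\|\zeta\|\lesssim\|e\|+\|v\|+\|U\|$. For $0\le n\le N$, put
$$
A_n=\tau_-v_n+G_-e_{n+1},\qquad B_n=\tau_+v_n-e_{n+1}.
$$
This change of variables has determinant $-(1-G_+G_-)/s$, so it is uniformly invertible. Substitution yields
$$
A_n=G_+A_{n-1},\qquad B_{n-1}=G_-B_n,
$$
again up to forcing of norm $O(\|U\|)$. The ends impose $A_0=-G_-B_0$ and $B_N=(\tau_+/\tau_-)A_N$.

The round-trip gain has modulus $|\tau_+/\tau_-|\,|G_+|^N|G_-|^{N+1}$. It is bounded by a constant below one for large $N$. Near $s=0$ this follows from $|c_-|/c_+<1$, which is Assumption 1(b). Away from zero it follows from $|G_\pm|<1$. Solving the recursions, the Cauchy–Schwarz inequality gives $|A_0|+|B_N|\lesssim\mu^{-1/2}\|U\|$. Young's convolution inequality then gives $\|A\|+\|B\|\lesssim\mu^{-1}\|U\|$. This proves (10) and shows that $\mathcal A$ is Hurwitz.

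For real $s>0$, the identity $\mathcal AX=(sI-\mathcal A)^{-1}(s^2X-\mathcal A^2X)-sX$ now gives
$$
\|\mathcal AX\|\lesssim s\|X\|+s^{-1}\|\mathcal A^2X\|.
$$
Optimizing over $s$ proves (ii). Finally,
$$
\mathcal A^2(sI-\mathcal A)^{-1}=s^2(sI-\mathcal A)^{-1}-sI-\mathcal A
$$
is bounded on the imaginary axis, and it is $O(1/|s|)$ for $|s|\ge S$. By Plancherel's theorem, $\int_0^\infty\|\mathcal A^2e^{t\mathcal A}X\|^2dt\lesssim\|X\|^2$. This quadratic form defines $\Pi$. ∎

### C. Energy of the waves

The next lemma shows that positional asymmetry is the only source of a suitably defined energy.

**Lemma 3.** *Let $f(e)=O(e^3)$. There are $\varepsilon_0>0$ and $N_0$ such that, for $N\ge N_0$ and $\|X\|\le\varepsilon_0$, some function $V=\sum_n\eta(y_n)+V_1$ satisfies*
$$
\dot V\le-D/C+\sum_n(y_n\cdot\mathbf r)f(e_n).\tag{11}
$$
*Moreover, for every sequence $\bar y$ with $\bar y_1=\bar y_N=0$,*
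$$
\|g\|^2-\tfrac18\|y-\bar y\|^2-C\|\Delta\bar y\|\|y\|\ \le\ V_1\ \le\ C\|X\|\|g\|.\tag{12}
$$
*In particular, $V\asymp\|X\|^2$.*

*Proof.* By (3) and (6), $\|f(e)\|\lesssim\varepsilon^2\sqrt D$ and $\|\dot X-\mathcal AX\|\lesssim\varepsilon\sqrt D$. Put $\Omega=\|\mathcal A^2X\|+\varepsilon\sqrt D$. For sequences indexed by $1\le n<N$, write $\approx$ for equality up to a sequence of norm $O(\Omega)$.

*Step 1: the effective damping.* By Lemma 2(i), $\Delta g_n\approx0$. We have $\Delta e_n=\Delta w_n+\Delta z_n$ and
$$
\dot e_n\approx\dot e_{n+1}=-\Delta v_n\approx-c_+\Delta w_n-c_-\Delta z_n.
$$
The $\zeta$-part of $\mathcal AX$ belongs to $g[\mathcal AX]$, so it is $\approx0$. Hence (6) also expresses $\zeta_n$ through $\Delta y_n$. Thus $g_n\approx\Gamma_3\Delta y_n$ for a constant matrix $\Gamma_3$. Now (4) and (5) give
$$
\begin{aligned}
\dot y_n\approx\dot y_{n+1}&\approx-\operatorname{diag}(c_+,c_-)\Delta y_n,\\
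\mathcal F_n&\approx\tfrac12\big(\Phi(y_n)+\Phi(y_{n+1})\big)-\nu\Delta y_n,
\end{aligned}\tag{13}
$$
where $\nu=-\frac12(\Gamma_1+\Gamma_2)\Gamma_3$ is a real $2\times2$ matrix.

We claim that $\nu_{11},\nu_{22}>0$. For the linearized interior equations, the remainders in (13) are fixed combinations of neighbouring entries of $\mathcal A^2X$. Consider a travelling wave $X_n=e^{st-\mu n}X_*$, where $s$ is small and $e^{-\mu}$ is a root of (2). For this wave, the remainders have relative size $O(s^2)$, and $\zeta_*$ has relative size $O(s)$. Inserting the flux from (13) into (4) gives
$$
sy_*=\big(\mu\operatorname{diag}(c_+,c_-)+\mu^2\nu\big)y_*+O(|s|^3|y_*|).
$$
For $e^{-\mu}=G_+$, the second row gives $z_*=O(sw_*)$. The first row then gives $s=c_+\mu+\nu_{11}\mu^2+O(\mu^3)$. The root $e^{-\mu}=1/G_-$ gives $s=c_-\mu+\nu_{22}\mu^2+O(\mu^3)$ in the same way. Hence
$$
|G_+(\jmath\omega)|=1-\frac{\nu_{11}\omega^2}{c_+^3}+O(\omega^3),\qquad |G_-(\jmath\omega)|=1-\frac{\nu_{22}\omega^2}{|c_-|^3}+O(\omega^3).\tag{14}
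$$
The claim follows from Assumption 1(c).

*Step 2: the entropy balance.* Let $\Omega'=\Omega+|g_1|+|g_N|$. Multiply (4) by $\nabla\eta(y_n)$, sum by parts, and use (5), (8), (9) and (13). The result is
$$
\frac d{dt}\sum\eta(y_n)=q(y_1)-q(y_N)-\sum\Delta y_n\cdot\nu\Delta y_n+\sum(y_n\cdot\mathbf r)f(e_n)+O(\Omega'\sqrt D).
$$
At the ends, $|v_1|\le|g_1|$ and $|e_N|\le|g_N|$. Therefore
$$
y_1=\frac{e_1}{c_0}(-c_-,c_+)+O(|g_1|+e_1^2),\qquad y_N=v_N\mathbf r+O(|g_N|),
$$
and
$$
q(y_1)-q(y_N)=-\frac{b(0)}{2c_0^2}\big(k(0)e_1^2+v_N^2\big)+O(\Omega'\sqrt D).
$$
The off-diagonal entries of $\nu$ are removed by a cross term. By (13),
$$
\begin{aligned}
\frac d{dt}\sum_{n<N}w_n\Delta z_n&=\sum_{n<N}(\dot w_n\Delta z_n-\dot z_{n+1}\Delta w_n)+w_N\dot z_N-w_1\dot z_1\\
&=-c_0\sum_{n<N}\Delta w_n\Delta z_n+O(\Omega'\sqrt D).
\end{aligned}
$$
Take $\kappa_1=-(\nu_{12}+\nu_{21})/c_0$. Step 1 gives $\|g\|\lesssim\|\Delta y\|+\Omega'$. Also,
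$$
\|g\|_\infty^2\le\|g\|^2/N+2\|g\|\|\Delta g\|.
$$
For large $N$ and small $\varepsilon$, Young's inequality now yields
$$
\frac d{dt}\Big(\sum\eta(y_n)+\kappa_1\sum w_n\Delta z_n\Big)\le-\frac DC+C\|\mathcal A^2X\|^2+\sum(y_n\cdot\mathbf r)f(e_n).\tag{15}
$$

*Step 3: the short waves.* Define
$$
V_1=\kappa_1\sum_{n<N}w_n\Delta z_n+\kappa_2\|\mathcal AX\|^2+\kappa_3\langle\mathcal AX,\Pi\mathcal AX\rangle,\qquad\kappa_2,\kappa_3>0.
$$
Writing $w=(w-\bar w)+\bar w$ and summing by parts bounds the first term by $C\|y-\bar y\|\|g\|+C\|\Delta\bar y\|\|y\|$. So (12) holds once $\kappa_2$ is fixed large enough. Further,
$$
\frac d{dt}\|\mathcal AX\|^2=O\big(\sqrt D\,\|\mathcal A^2X\|+\varepsilon D\big),\qquad
\frac d{dt}\langle\mathcal AX,\Pi\mathcal AX\rangle=-\|\mathcal A^3X\|^2+O(\varepsilon D).
$$
Lemma 2(ii), applied to $\mathcal AX$, gives $\|\mathcal A^2X\|^2\lesssim\sqrt D\,\|\mathcal A^3X\|$. Thus all terms containing $\mathcal A^2X$, here and in (15), are bounded by an arbitrarily small multiple of $D$ plus a multiple of $\|\mathcal A^3X\|^2$. Choosing $\kappa_3$ large, and then $\varepsilon_0$ small, proves (11). ∎

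### D. Interaction of the waves

If $f=O(e^5)$, then (3) shows that $D$ absorbs the source in (11). A quartic asymmetry needs an additional dissipative mechanism. Put
$$
Z=\sum w_n^2z_n^2,\qquad Y=\sum|y_n||f(e_n)|,\qquad\mathcal E=D+Z+Y,
$$
and $d_n=|g_n|+|w_nz_n|+|y_n|^3$. By (3), $\|d\|^2\lesssim\mathcal E$.

**Lemma 4.** *Let $h:\mathbb R\to\mathbb C$ have a Lipschitz derivative, with $h(0)=h'(0)=0$. Put $H_\pm(x)=\int_0^x(c_\pm+\gamma_\pm x')h'(x')\,dx'$. Then*
$$
\frac d{dt}h(w_n)=J_{n-1}-J_n+S_n,
$$
*where $J_0=0$, $J_n=H_+(w_n)+O(|y_n|d_n)$ for $n\ge1$, and $|J_N|+\sum|S_n|\lesssim\mathcal E$. The same holds for $h(z_n)$ with $H_-(z_n)$.*

*Proof.* By (5), the first component of $\mathcal F_n$ is
$$
\big(c_+w_n+\tfrac12\gamma_+w_n^2\big)+\tfrac12\gamma_+z_n^2+\pi_n,\qquad\pi_n=O(d_n).
$$
Set $J_n=H_+(w_n)+h'(w_n)\pi_n$. For $n\ge2$, multiply the first row of (4) by $h'(w_n)$. The three parts of the flux contribute, in order,
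$$
\begin{gathered}
H_+(w_{n-1})-H_+(w_n)+O(|\Delta y_{n-1}|^2),\\
O\big(|w_nz_n||\Delta y_{n-1}|+|\Delta y_{n-1}|^2\big),\\
h'(w_{n-1})\pi_{n-1}-h'(w_n)\pi_n+O(|\Delta y_{n-1}|\,d_{n-1}).
\end{gathered}
$$
The source contributes $O(|y_n||f(e_n)|+|g_n|^2)$. All the remainders sum to $O(\mathcal E)$. Finally, $S_1=\frac d{dt}h(w_1)+J_1$ and $J_N$ are $O(D)$. The proof for $z$ is the same. ∎

**Lemma 5.** *Suppose that $f(e)=O(e^5)$, or that $f(e)=O(e^4)$ and $\gamma_+\gamma_-\ne0$. Then there is a real function $Q(X)$ with*
$$
|Q|\lesssim\varepsilon^4,\qquad\dot Q\le-Z-Y+C\varepsilon^2\mathcal E.
$$

*Proof.* Let $\rho_n$ and $\tilde\rho_n$ be two densities of the kind in Lemma 4. Denote their fluxes by $J_n,\tilde J_n$ and the leading parts of the fluxes by $H_n,\tilde H_n$. Put
$$
Q[\rho,\tilde\rho]=\sum_{n\le i}\rho_n\tilde\rho_i.
$$
Both densities have $\ell^1$ norm $O(\varepsilon^2)$, so this is $O(\varepsilon^4)$. Telescoping gives
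$$
\dot Q[\rho,\tilde\rho]=\sum_{n<N}\rho_{n+1}\tilde J_n-\sum_{n\le N}\tilde\rho_nJ_n+O(\varepsilon^2\mathcal E).
$$
We replace $\rho_{n+1}$ by $\rho_n$, replace the fluxes by their leading parts, and add the missing term $n=N$. The error is at most
$$
C\|y\|_6^3\big(\|\Delta y\|+\|d\|\big)+C\varepsilon^2\mathcal E,
$$
which is $O(\varepsilon^2\mathcal E)$ by (3). Hence
$$
\dot Q[\rho,\tilde\rho]=\sum_n(\rho_n\tilde H_n-\tilde\rho_nH_n)+O(\varepsilon^2\mathcal E).\tag{16}
$$

For $\rho=w^2$ and $\tilde\rho=z^2$, the sum in (16) is $-(c_0+O(\varepsilon))Z$. If $f=O(e^5)$, then $Y\lesssim\varepsilon^4D$ by (3), and $Q=(2/c_0)Q[w^2,z^2]$ has the required properties.

In the quartic case we use
$$
h(x)=x^2\exp\big(\jmath\operatorname{sgn}(x)\log|x|\big),\qquad h(0)=0.
$$
Its derivative is continuous, and its second derivative is bounded on $x\ne0$. So Lemma 4 applies. Since $(2\pm\jmath)/(3\pm\jmath)=(7\pm\jmath)/10$, we have
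$$
H_\pm(x)=\Big(c_\pm+\gamma_\pm\frac{7x+\jmath|x|}{10}\Big)h(x).
$$
Equation (16), applied to $h(w)$ and its complex conjugate, gives
$$
\frac d{dt}\operatorname{Im}Q\big[\overline{h(w)},h(w)\big]=\frac{\gamma_+}5\sum|w_n|^5+O(\varepsilon^2\mathcal E).
$$
The same formula holds for $z$ with $\gamma_-$. Now $Y\lesssim\sum(|w_n|^5+|z_n|^5)$ and $\gamma_\pm\neq0$. Adding suitable multiples of these two functionals to $(2/c_0)Q[w^2,z^2]$ proves the lemma. ∎

### E. Amplification of a pulse

We now treat the cubic and quartic asymmetries that Lemma 5 leaves out.

**Lemma 6.** *Suppose that $f$ has a zero of exact order $m$ at the origin, where either $m=3$, or $m=4$ and $\gamma_+\gamma_-=0$. For every $M,\delta>0$ there are a finite window of consecutive agents, an initial state $X^0$ supported in it with $0<\|X^0\|\le\delta$, and a time $t_1$, with the following property.*

*Place the window in any platoon with $N\ge N_0$, away from the first and last agents. If the solution stays in $\|X\|\le\varepsilon_0$ up to time $t_1$, then the norm of $X(t_1)$ on the window is at least $M\|X^0\|$.*

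*Proof.* Write $f(e)/c_0=\alpha e^m+O(e^{m+1})$. We assume $\alpha>0$ if $m=3$, and $\gamma_+=0$ if $m=4$. The other cases follow by exchanging the two waves. This replaces $\alpha$ by $-\alpha$, and the construction below does not use the signs of the speeds.

*Step 1: a reference pulse.* Fix a smooth compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Choose $\sigma$ with $\alpha\sigma^{m-1}>0$, and choose $M'>1$. The function
$$
W(\tau,x)=\sigma\chi(x)\big[1-(m-1)\alpha(\sigma\chi(x))^{m-1}\tau\big]^{-1/(m-1)}
$$
solves $W_\tau=\alpha W^m$. It is smooth up to the time $\tau_1$ at which $W=M'\sigma$ on $[0,1]$. In Steps 1 and 2, constants may depend on $\sigma$ and $M'$.

For a large integer $L$, set
$$
T=L^{3/2},\qquad a=T^{-1/(m-1)},\qquad\bar a=a\sqrt L\le1,\qquad t_1=\tau_1T.
$$
Measure the position $x$ from an agent inside the platoon. For $0\le t\le t_1$, define $\bar y=(\bar w,\bar z)$ by
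$$
\bar w=aW\Big(\frac tT,\frac{x-c_+t}L\Big),\qquad \bar z_t+c_-\bar z_x=-\alpha\bar w^m-\gamma_-\bar w\bar w_x,\qquad\bar z(0,x)=0.
$$
Put $\bar e=\bar w+\bar z$, and let the window contain the support of $\bar y$ at all these times.

We have $a^2/L\le a^m$. Each characteristic of $\bar z$ spends time $O(L)$ in the support of $\bar w$. Thus, for $i=0,1,2$,
$$
|\partial_x^i\bar w|\lesssim aL^{-i},\qquad|\partial_x^i\bar z|\lesssim aL^{-1/2-i}.
$$
The two supports have lengths $O(L)$ and $O(T)$. Sampling at the integers gives
$$
\|\partial_x^i\bar y\|\lesssim\bar aL^{-i},\qquad\|\Delta\bar y\|\lesssim\bar a/L,\qquad\|\bar z\|\lesssim\bar aL^{-1/4}.
$$

Consider the residual $\varrho=\bar y_t+\Phi(\bar y)_x-f(\bar e)\mathbf r$. On the support of $\bar w$,
$$
\varphi_\pm(\bar e)_x=\gamma_\pm\bar w\bar w_x+O(a^mL^{-1/2}),\qquad f(\bar e)/c_0=\alpha\bar w^m+O(a^mL^{-1/2}).
$$
All leading terms cancel in $\varrho$ except $\gamma_+\bar w\bar w_x$. This term vanishes when $m=4$, and it is $O(a^3L^{-1/4})$ when $m=3$. Outside the support of $\bar w$, we have $|\varrho|\lesssim|\bar z\bar z_x|+|\bar z|^m\lesssim a^m/L$. Therefore
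$$
\|\varrho\|\lesssim\bar aL^{-1/4}/T.\tag{17}
$$

*Step 2: the platoon follows the pulse.* Define $X^0$ by $y_n(0)=\bar y(0,n)$ and $\zeta_n(0)=0$. Put $R=y-\bar y$, $\theta_n=\nabla\eta(\bar y_n)$ and
$$
V_{\rm rel}=V-\sum\big(\eta(\bar y_n)+\theta_n\cdot R_n\big).
$$
We work on the initial time interval on which $\|R\|\le\bar aL^{-1/6}$. We may assume $\eta''\ge\frac12I$ on the states considered. Then (12) gives
$$
\tfrac18\|R\|^2\le V_{\rm rel}+C\bar a^2/L,\qquad V_{\rm rel}(0)\lesssim\bar a^2/L.\tag{18}
$$
The derivative of the subtracted sum is $\sum(\dot\theta_n\cdot R_n+\theta_n\cdot\dot y_n)$. By (4), (8) and (11),
$$
\begin{aligned}
\dot V_{\rm rel}\le{}&-D/C+\sum(R_n\cdot\mathbf r)\big(f(e_n)-f(\bar e_n)\big)+C\big(aD+\|R\|\|\varrho\|\big)\\
&+\sum R_n^\top(\eta''\Phi')(\bar y_n)\,\bar y_x(t,n)-\sum\Delta\theta_n\cdot\mathcal F_n .
\end{aligned}\tag{19}
$$
In the last sum, expand
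$$
\mathcal F_n=\Phi(\bar y_n)+\Phi'(\bar y_n)R_n+O(|R_n|^2+|g_n|).
$$
By (9), the first term telescopes up to $O(\|\Delta\bar y\|^2)$. Also, $\Delta\theta_n=\eta''(\bar y_n)\bar y_x(t,n)$ up to a sequence of norm $O(\bar a/L^2)$. Since $\eta''\Phi'$ is symmetric, the leading terms linear in $R$ cancel. The second line of (19) is therefore
$$
O\Big(\frac{\bar a^2}{L^2}+\frac{\bar a}{L^2}\|R\|+\frac aL\|R\|^2+\frac{\bar a}L\sqrt D\Big).
$$
For the source term, use $|R_n|^{m+1}\le a^{m-1}|R_n|^2+a^{m-5}|R_n|^6$ and (3):
$$
\sum|R_n||f(e_n)-f(\bar e_n)|\lesssim\frac{\|R\|^2}T+a^{m-5}\|R\|^4\Big(D+\frac{\bar a^2}{L^2}\Big).
$$
On our interval, $a^{m-5}\|R\|^4\le L^{-1/6}$. Moreover, $a/L\le1/T$. For large $L$, the terms containing $D$ are absorbed, and (17) gives
$$
\dot V_{\rm rel}\le\frac CT\big(\|R\|^2+\bar a^2L^{-1/2}\big).
$$
By (18) and Gronwall's inequality, $\|R\|\lesssim\bar aL^{-1/4}$. For large $L$ this is strictly below $\bar aL^{-1/6}$, so the estimate holds up to $t_1$.

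*Step 3: the gain.* We have $\|X^0\|\le C_1|\sigma|\bar a$, where $C_1$ does not depend on $\sigma$, $M'$ or $L$. At time $t_1$, $\|\bar w\|\ge M'|\sigma|\bar a$, while $\|e-\bar w\|=O(\bar aL^{-1/4})$. Choose $|\sigma|\le\delta/C_1$, then $M'\ge2C_1M$, and finally $L$ large. ∎

## IV. Implications for string stability

### A. A necessary condition in every norm

This subsection does not use Assumption 1. It rests on the fact that information travels along the platoon at a bounded speed.

**Lemma 7.** *Let $X$ and $\tilde X$ solve the interior equations (1) for $|n-n_0|<l$ on $[0,t]$, with the same initial states at these agents. Suppose that the variables $e,\dot e,\zeta$ of both solutions stay in a fixed small ball, and that $|X_n-\tilde X_n|\le M$ for $|n-n_0|\le l$. Then*
$$
|X_{n_0}(t)-\tilde X_{n_0}(t)|\le M(C_0t/l)^l,
$$
*where $C_0$ depends only on $F$ and $E$.*

*Proof.* Let $m_i(t)=\max_{|n-n_0|\le i}|X_n(t)-\tilde X_n(t)|$. The equations are Lipschitz and couple only nearest neighbours. Hence $m_i(t)\le C\int_0^tm_{i+1}$ for $i<l$. Iteration gives $m_0(t)\le M(Ct)^l/l!$, and $l!\ge(l/3)^l$. ∎

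**Theorem 1.** *Let the platoon (1) be $\ell^p$ string stable. If $1\le p<\infty$, then $f(e)=O(|e|^{p+1})$. If $p=\infty$, then $f$ vanishes in a neighbourhood of zero.*

*Proof.* Fix a small $\varepsilon$ and the corresponding $\delta$. In a sufficiently long platoon, start $3l$ consecutive agents at $X_n=(a,0,0)$ and the others at zero. This initial state is admissible if $|a|(3l)^{1/p}\le\delta$.

The interior equations have the uniformly accelerating solution $\tilde X_n=(a,tf(a),0)$. At time $t=l/(2C_0)$, Lemma 7 gives
$$
v_n=tf(a)+O(l2^{-l})
$$
for the middle $l$ agents of the block. Since $\|X(t)\|_p\le\varepsilon$, it follows that $|f(a)|\lesssim l^{-1-1/p}$. For $p<\infty$, take $l=\lfloor(\delta/|a|)^p/3\rfloor$. For $p=\infty$, fix a small $a$ and let $l\to\infty$. ∎

### B. The exact condition in the $\ell^2$ norm

We can now state the main result.

**Theorem 2.** *Let the platoon (1) satisfy Assumption 1. It is $\ell^2$ string stable if and only if one of the following holds:*

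*(i) $f(e)=O(e^5)$;*

*(ii) $f(e)=O(e^4)$, and $c_+'(0)\ne0$ and $c_-'(0)\ne0$.*

*In either case there are $N_0$, $\delta>0$ and $C$ such that, for all $N\ge N_0$ and $\|X(0)\|\le\delta$,*
$$
\|X(t)\|\le Ce^{-t/(CN)}\|X(0)\|,\qquad t\ge0.\tag{20}
$$

*Proof.* *Sufficiency.* By Lemma 3, $\dot V\le-D/C+C_2Y$ for some constant $C_2$. With Lemma 5 and small $\varepsilon=\|X\|$, this gives
$$
\frac d{dt}\big(V+(C_2+1)Q\big)\le-\mathcal E/C.
$$
To obtain the rate, put $I=\sum(n/N)(z_n^2-w_n^2)$. Lemma 4 with $h(x)=x^2$, and summation by parts, give
$$
\begin{aligned}
\dot I&=\frac1N\sum(c_-z_n^2-c_+w_n^2)+O\Big(\frac{\varepsilon\|y\|^2+\|y\|\|d\|}N+\mathcal E\Big)\\
&\le-\frac{\|y\|^2}{CN}+C\mathcal E.
\end{aligned}
$$
Let $\mathcal L=V+(C_2+1)Q+\kappa I$ with a small fixed $\kappa>0$. On a ball whose radius does not depend on $N$, we have $\mathcal L\asymp\|X\|^2$. Since $\|\zeta\|^2\le\mathcal E$, we also have $\dot{\mathcal L}\le-\mathcal L/(CN)$ there. A solution with a sufficiently small initial state thus never leaves the ball, and it satisfies (20).

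*Necessity.* Suppose that the platoon is string stable, but neither (i) nor (ii) holds. By Theorem 1, $f=O(e^3)$. Hence Lemma 6 applies. Decrease $\varepsilon_0$ if necessary so that Lemma 7 applies too. Let $\delta$ correspond to $\varepsilon=\varepsilon_0$ in Definition 2. Take $X^0$ and $t_1$ from Lemma 6 with $M=2\varepsilon_0/\delta$.

Place the window at a distance greater than $l$ from both ends of a long platoon. The solution stays in the $\varepsilon_0$-ball, so its norm on the window at time $t_1$ is at least $M\|X^0\|$.

Now join $n_c=\lfloor\delta^2/\|X^0\|^2\rfloor$ copies of this initial state into one longer platoon. The new initial norm lies between $\delta/\sqrt2$ and $\delta$. Hence the new solution also stays in the $\varepsilon_0$-ball. By Lemma 7, on each of its $n_c$ windows it differs from the single-pulse solution by $o(1)$ as $l\to\infty$. Therefore its norm at time $t_1$ is at least
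$$
\sqrt{n_c}\,M\|X^0\|-o(1)\ \ge\ \sqrt2\,\varepsilon_0-o(1).
$$
For large $l$ this is a contradiction. ∎

*Remark.* Under Assumption 1, the linearized platoon is always $\ell^2$ string stable, since it has $f\equiv0$. By Lemma 2, each sufficiently long nonlinear platoon is also locally exponentially stable. When (i) and (ii) fail, what is lost is uniformity in $N$.

## V. Examples

Consider double integrators with smooth nonlinear front and rear springs,
$$
\dot v_n=f_{\rm f}(e_n)-f_{\rm r}(e_{n+1})+b_{\rm f}\dot e_n-b_{\rm r}\dot e_{n+1},\qquad f_{\rm f}(0)=f_{\rm r}(0)=0.\tag{21}
$$

**Corollary 1.** *Let $f_{\rm r}'(0)>0$ and $b_{\rm f}>|b_{\rm r}|$. The platoon (21) is $\ell^2$ string stable if and only if the first three derivatives of $f_{\rm f}$ and $f_{\rm r}$ agree at zero and, in addition, either the fourth derivatives agree or $f_{\rm r}''(0)\ne0$.*

*Proof.* Here $f=f_{\rm f}-f_{\rm r}$, $k=f_{\rm r}'$, $b=b_{\rm f}-b_{\rm r}$ and $\gamma_\pm=\pm f_{\rm r}''(0)/c_0$. By Theorem 1 we may assume $f'(0)=0$. It remains to check Assumption 1(c).

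Suppose that (2) has a root $e^{\jmath\theta}$ for some $s\ne0$ with $\operatorname{Re}s\ge0$. Dividing by $-se^{\jmath\theta}$ and taking real parts gives
$$
\operatorname{Re}s+(1-\cos\theta)\big(b_{\rm f}+b_{\rm r}+2k(0)\operatorname{Re}(1/s)\big)=0.
$$
This forces $\cos\theta=1$, and then (2) forces $s=0$. So no root crosses the unit circle. For small real $s>0$, one root lies inside and one outside, and this persists by continuity.

Expanding the roots $\lambda=e^{-\mu}$ near $s=0$ gives
$$
s=c_\pm\mu+\frac{|c_\pm|(b_{\rm f}+b_{\rm r})}{2c_0}\,\mu^2+O(\mu^3).
$$
The quadratic coefficient is positive. As in (14), this gives the required bound on $|G_\pm(\jmath\omega)|$. ∎

The following four platoons have the same linearization, and hence the same wave transfer functions.

| $f_{\rm f}(e)$ | $f_{\rm r}(e)$ | $\ell^2$ string stable |
|---|---|---|
| $2\tanh(e/2)$ | $\tanh e$ | no |
| $e+e^4$ | $e$ | no |
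| $e+e^2+e^4$ | $e+e^2$ | yes |
| $e+e^5$ | $e$ | yes |

The first row shows that unequal smooth saturations can destroy string stability. The next two rows show that adding the same nonlinearity to both couplings can restore it.

## VI. Conclusions

Equal DC gains do not make a nonlinear platoon string stable. For identical smooth agents of any order whose linearization satisfies Assumption 1, $\ell^2$ string stability holds exactly when the positional coupling is symmetric through fourth order, or through third order with both wave speeds varying to first order with the spacing. Small transients then decay on a time scale at most proportional to the number of agents.

For $p\neq2$ we have proved only a necessary condition. The exact condition in those norms remains open, as does the borderline case $b(0)=0$ of symmetric velocity coupling.
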